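# On the Easiest Target for Unbiased Alpha Divergence Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard unbiased estimators of an alpha-divergence's gradient are known to have a signal-to-noise ratio (SNR) that is exponentially small in the dimension when the target is fully factorized or Gaussian. Targets with dependence, heavy tails or many modes could conceivably behave better. We ask which target is the easiest, as measured by the SNR at randomly drawn variational parameters. For any factorized variational family and any $\alpha\neq0$, we show that the expected SNR is exponentially small *uniformly over all targets*. For Gaussian families with a random mean we solve the problem exactly: the easiest target is a Gaussian. In this sense the known negative examples are the best case. Exponential decay persists for normalizing flows with a random input shift, and for estimators that reparameterize $o(d)$ times in dimension $d$.

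## 1. Introduction

Variational inference (VI) fits a distribution $q_w$ to a target $p$, most often by minimizing $\mathrm{KL}(q_w\|p)$. Alpha-divergences are an attractive alternative because they can discourage under-dispersion (Minka, 2005). Their gradients have simple unbiased estimators, so they can in principle be minimized by stochastic gradient descent (Dieng et al., 2017; Kuleshov & Ermon, 2017).

Geffner & Domke (2021a) showed that for $\alpha\ne0$ the SNR of these estimators decays exponentially with the dimension in two scenarios: factorized distributions and Gaussians. They regard these scenarios as the easy ones, and explicitly leave open whether a different assumption on the target could guarantee a good SNR.

Are these targets really the easiest? They are the easiest to analyze, but that is a different matter. The known decay comes from multiplying independent contributions, one per coordinate, and a target with dependence might make these contributions cancel. At any given $w$, such cancellation does happen for some targets.

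We show that no target achieves it for more than an exponentially small fraction of the parameters. We fix an arbitrary target and then draw $w$ at random, as in a random initialization or a random perturbation of a warm start.

Section 3 isolates the one property of the estimators that we need. Section 4 contains the main results. For factorized variational families, the expected SNR is at most a product of one factor per coordinate, each smaller than one and independent of the target. For Gaussian families we compute the maximum over all targets of the expected SNR of the importance weight $(p/q_w)^\alpha$, for every $\alpha\neq0$ and every dimension. A Gaussian target attains it, and the gradient estimators have the same exponential rate. We also show that the SNR stays exponentially small throughout a ball of radius proportional to $\sqrt d$ around the initialization.

Consequently, for these estimators and a random initialization, no assumption on the target can guarantee a good SNR. We make no claim about estimators that sample from something other than $q_w$.

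## 2. Preliminaries

**Alpha-divergences.** Throughout, $\alpha\ne0$ and $q_w>0$. A *target* is any probability density $p$, taken to be positive if $\alpha<0$. The *weight* and the divergence are

$$W=\left(\frac{p(z)}{q_w(z)}\right)^{\alpha},\qquad D_\alpha(p\|q_w)=\frac{\mathbb E_{q_w}[W]-1}{\alpha(\alpha-1)},$$

with $D_1=\mathrm{KL}(p\|q_w)$.

**The SNR** of a random vector $X$ is $\mathrm{SNR}[X]=\|\mathbb EX\|^2/\mathbb E\|X\|^2$. We set it to zero if the denominator is zero or infinite. It is always computed over $z\sim q_w$ with $w$ fixed, and $\mathbb E_w$ denotes a further average over $w$. Three elementary facts will be useful:

- For scalar $X$, $\mathrm{SNR}[X]\le\mathrm{SNR}[|X|]$.
- The SNR of a vector is at most the largest SNR of its entries.
- Averaging $N$ independent copies multiplies the SNR by at most $N$.

**Known results.** For centered one-dimensional Gaussians with variance ratio $\lambda=\sigma_q^2/\sigma_p^2$, Geffner & Domke (2021a) find that $\mathrm{SNR}[W]$ equals

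$$f(\lambda,\alpha)=\frac{\sqrt V}{U},\qquad U=1+\alpha(\lambda-1),\quad V=1+2\alpha(\lambda-1),\tag{1}$$

provided $V>0$. Such factors multiply across independent coordinates.

Later analyses also rely on special structure or on asymptotics. Daudel et al. (2023) study weights that are exactly or approximately log-normal. Daudel & Roueff (2024) let the number of samples and the KL divergence grow. Andrade (2026) obtains exponential decay for self-normalized path gradients, again for factorized targets. For dependent targets, Chen (2023) and Fernández-Unzueta et al. (2025) give comparisons between moments of $p/q_w$ when $q_w$ is Gaussian and $p/q_w$ is log-concave. We know of no SNR bound that holds uniformly over targets.

**Related ideas.** Statements about most initializations are familiar from barren plateaus in variational quantum algorithms (McClean et al., 2018). Our first proof adapts the rectangle and spectral norm arguments of communication complexity (Kushilevitz & Nisan, 1997). Our second rests on the hypercontractive inequalities of Nelson (1973) and Borell (1982). These, and their extension by Chen, Dafnis & Paouris (2015), compare correlated Gaussian vectors with independent ones. We need to compare two correlated pairs.

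## 3. Gradient Estimators

Let $z=\mathcal T_w(\epsilon)$ be an invertible, differentiable reparameterization of $q_w$. We consider the score function estimator and the two estimators studied by Geffner & Domke (2021a):

$$
\begin{aligned}
g^{\rm sf}&=-\tfrac1\alpha\,W\,\nabla_w\log q_w(z),\\
g^{\rm rep}&=\tfrac{1}{\alpha-1}\,W\,\nabla_w\log\frac{p(\mathcal T_w(\epsilon))}{q_w(\mathcal T_w(\epsilon))}\qquad(\alpha\ne1),\\
g^{\rm drep}&=-W\,\nabla_w\log\frac{p(\mathcal T_w(\epsilon))}{q_v(\mathcal T_w(\epsilon))}\Big|_{v=w}.
\end{aligned}
$$

We call these the *standard estimators*. When discussing one of them, we assume only that the derivatives in its formula exist.

**Rank.** We say that a scalar estimator has *rank at most $R$* if, for some measurable functions $a_r$ and $b_r$,

$$g(z,w)=q_w(z)^{-\alpha}\sum_{r=1}^R a_r(z)\,b_r(w).\tag{2}$$

The target is absorbed into the $a_r$. For instance, $W$ has rank one.

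Suppose that $q_w(z)=\prod_i q_{w_i}(z_i)$ and that $\mathcal T_w$ acts coordinatewise. An entry of a standard estimator corresponding to $w_j$ then has the form $q_w(z)^{-\alpha}a(z,w_j)$, whatever the target. It has rank one once $w_j$ is fixed.

For Gaussians, let $w=(m,S)$ with $S$ invertible, and $z=m+S\epsilon$. Write $s=\nabla\log p(z)$ and $u=S^{-\top}\epsilon$. The $m$ and $S$ parts of the estimators are

$$
\begin{aligned}
g^{\rm sf}&=-\tfrac1\alpha W\,\big(u,\;u\epsilon^\top-S^{-\top}\big),\\
g^{\rm rep}&=\tfrac1{\alpha-1}W\,\big(s,\;s\epsilon^\top+S^{-\top}\big),\\
g^{\rm drep}&=-W\,\big(s+u,\;(s+u)\epsilon^\top\big).
\end{aligned}\tag{3}
$$

Each entry involves at most one coordinate of $u$ and one of $\epsilon$. So for fixed $S$ it has the form

$$q_w(z)^{-\alpha}\,a(z,\Pi m)\quad\text{for some linear map }\Pi:\mathbb R^d\to\mathbb R^2.\tag{4}$$

**A motivating example.** Dependence can remove the decay of $\mathrm{SNR}[W]$ at very many points at once. Let $0<\alpha<1/2$, let $q_m=\mathcal N(m,I)$, and let $p$ be the uniform mixture of $q_{m_1},\dots,q_{m_M}$. At $m=m_k$ we have $W\ge M^{-\alpha}$. Bounding the second moment by subadditivity of $x\mapsto x^{2\alpha}$ gives

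$$\mathrm{SNR}[W]\ \ge\ \Big(1+\sum_{l\ne k}e^{-\alpha(1-2\alpha)\|m_k-m_l\|^2}\Big)^{-1}.$$

Take $M\le e^{cd}$ means at mutual distance at least $\sqrt d$, with $c<\alpha(1-2\alpha)$. The bound tends to one at all of them. A bound on $\mathrm{SNR}[W]$ for arbitrary targets therefore cannot hold pointwise in $w$. The question is whether some target can be this favorable on a non-negligible fraction of the parameters.

## 4. SNR Analysis

We first treat general factorized families, where we get an explicit exponential bound. We then turn to Gaussian families, where we get the exact answer. The target is arbitrary in both cases. All proofs are in Appendix A.

### 4.1 Fully-Factorized Families

Let $q_w(z)=\prod_{i=1}^d q_{w_i}(z_i)$, and draw $w_i\sim\mu_i$ independently. The factors may differ from each other, and may be discrete or multivariate. For coordinate $i$, let $v,v'$ be independent draws from $\mu_i$ and define

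$$\omega=\min(q_v,q_{v'}),\qquad \Delta=\log\frac{q_v(x)\,q_{v'}(x')}{q_v(x')\,q_{v'}(x)},$$

$$\eta_i=\frac14\,\mathbb E_{v,v'}\iint\omega(x)\,\omega(x')\big(1-e^{-|\alpha\Delta|/2}\big)^2\,dx\,dx'.\tag{5}$$

If $\Delta$ vanishes almost everywhere, then $q_v/q_{v'}$ is constant and hence equal to one. So $\eta_i>0$ unless $q_{w_i}$ is almost surely one fixed distribution.

**Theorem 1.** *Every estimator $g$ of rank at most $R$ satisfies*

$$\mathbb E_w\,\mathrm{SNR}[|g|]\ \le\ R\prod_{i=1}^d(1-\eta_i).$$

Conditioning on $w_j$ replaces $\mu_j$ by a point mass, and gives the following.

**Corollary 2.** *Let $g_j$ be an entry of a standard estimator corresponding to $w_j$. For every target,*

$$\mathbb E_w\,\mathrm{SNR}[g_j]\ \le\ \prod_{i\ne j}(1-\eta_i).$$

This has the shape of the product formula in Theorem 1 of Geffner & Domke (2021a), but the target need not factorize and does not appear in the bound. With identical factors and identically distributed parameters, the bound is $(1-\eta)^{d-1}$. By Markov's inequality, the SNR is then exponentially small except with exponentially small probability.

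The reason is visible in $\Delta$. Take two values of $z$ and two values of $w$, and form the cross ratio of the four weights. The target cancels from it. If the four points differ only in coordinate $i$, what remains is $e^{-\alpha\Delta}$. Each coordinate thus contributes variation that no target can remove, and the theorem shows that these contributions multiply.

**Example (repeated reparameterization).** The standard estimators differ by integrations by parts, and one may hope to gain from more of these. Let $q_m=\mathcal N(m,I)$ with $m\sim\mathcal N(0,\tau^2I)$. Repeated Gaussian integration by parts produces estimators of the form $\sum_{|\beta|\le k}c_\beta(\epsilon)\,\partial_z^\beta W$, with polynomials $c_\beta$ of degree at most $k$. Such an estimator is $q_m^{-\alpha}$ times a polynomial in $m$ of degree at most $2k$, whose coefficients depend on $z$. Hence

$$\mathbb E_w\,\mathrm{SNR}[g]\le\binom{d+2k}{2k}(1-\eta)^d .$$

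This is exponentially small, for every target, whenever $k=o(d)$.

**Example (normalizing flows).** Let $z=\Phi_\theta(m+\epsilon)$ for any smooth family of diffeomorphisms $\Phi_\theta$, with $\epsilon$ standard normal, $\theta$ fixed, and $m$ drawn as above. In the variable $x=m+\epsilon$, every entry of a standard estimator for $(m,\theta)$ is $\mathcal N(x|m,I)^{-\alpha}$ times an affine function of $m$. Its expected SNR is therefore at most $(d+1)(1-\eta)^d$, for every architecture and every target.

### 4.2 Gaussians with Arbitrary Covariances

Now let $q_w=\mathcal N(m,SS^\top)$ with $S$ fixed, and draw

$$m\sim\mathcal N(m_0,\tau^2SS^\top),\qquad\tau>0.\tag{6}$$

The center $(m_0,S)$ is arbitrary. In particular, the upper bounds below apply when it is the best Gaussian approximation to the target. With $f$, $U$ and $V$ as in (1), define

$$\gamma(\lambda,\alpha)=\frac{\alpha^2\lambda^2}{UV},\qquad \kappa=\kappa(\alpha,\tau)=\max_\lambda\frac{f(\lambda,\alpha)}{\sqrt{1+2\tau^2\gamma(\lambda,\alpha)}}.\tag{7}$$

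Here and in the next theorem, $\lambda$ ranges over positive values with $V>0$.

**Theorem 3.** *For every $\alpha\neq0$, $\tau>0$ and $d\ge1$, we have $\kappa<1$ and*

$$\max_p\ \mathbb E_w\,\mathrm{SNR}[W]=\kappa^d,\tag{8}$$

$$\max_p\ \mathbb E_w\log\mathrm{SNR}[W]=d\,\max_\lambda\big\{\log f(\lambda,\alpha)-\tau^2\gamma(\lambda,\alpha)\big\}.\tag{9}$$

*The maxima on the left are over all targets. Each is attained by $p=\mathcal N(m_0,SS^\top/\lambda)$, where $\lambda$ solves the corresponding one-dimensional problem.*

So neither dependence, nor heavy tails, nor multimodality can improve on a Gaussian. The mean in (8) could be dominated by a few lucky draws of $m$, but (9) shows that a Gaussian is also optimal on the logarithmic scale. The rate $\kappa$ carries over to the gradient estimators.

**Corollary 4.** *Let $d\ge2$, let $g$ be a standard estimator, and let $g_j$ be any of its entries. For every target,*

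$$\mathbb E_w\,\mathrm{SNR}[g_j]\le\kappa^{d-2},\qquad \mathbb E_w\,\mathrm{SNR}[g]\le(d+d^2)\,\kappa^{d-2}.$$

*For $S=I$, the Gaussian target attaining (8) has $\mathbb E_w\,\mathrm{SNR}[g]\ge c\,\kappa^d/d$, where $c>0$ depends only on $\alpha$ and $\tau$.*

**Example.** For $\alpha=1/2$, the maximum in (7) is at $\lambda=(1+\tau^2)^{-1/2}$, and $\kappa=2/(1+\sqrt{1+\tau^2})$. For $\alpha=0.4$ and $\tau=1$, it is at $\lambda\approx0.525$, and $\kappa\approx0.897$. In the latter case no target gives any gradient entry an expected SNR above $1.1\times10^{-6}$ when $d=128$, or above $10^{-47}$ when $d=1000$.

**Example (small perturbations).** Expanding (7) around $\lambda=1$ gives $\log\kappa=-\alpha^2\tau^2+O(\tau^4)$. With $\tau=t/\sqrt d$ we get $\kappa^d\to e^{-\alpha^2t^2}$. Thus a random shift of the mean with *total* length $t$, measured in standard deviations of $q_w$, caps the expected SNR near $e^{-\alpha^2t^2}$. This holds whatever the target and whatever the starting point.

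### 4.3 Effect of SNR on Optimization

A low SNR at initialization would matter less if a short move could repair it. With high probability it cannot, even if the move is chosen with full knowledge of the target.

**Proposition 5.** *Let $m\sim\mathcal N(0,\tau^2I)$. There are $c>0$ and $d_0$, depending only on $\alpha$ and $\tau$, such that the following holds for every $d\ge d_0$, every target and every standard estimator $g$. With probability at least $1-e^{-cd}$, we have $\mathrm{SNR}[g]\le e^{-cd}$ simultaneously at all $(m',S')$ with*

$$\|m'-m\|\le c\sqrt d,\qquad\|S'-I\|_{\rm op}\le c.$$

A second concern is that second moments can exaggerate the difficulty of importance sampling (Chatterjee & Diaconis, 2018). Applying our bound at order $\alpha/2$ gives a statement that does not involve them.

**Proposition 6.** *In the setting of Corollary 4, let $g_j^{(1)},\dots,g_j^{(N)}$ be independent given $w$. For every target and every $\delta>0$,*

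$$\mathbb P\Big(\max_{n\le N}|g_j^{(n)}|>\delta\,\mathbb E_{q_w}|g_j|\Big)\ \le\ N\,\delta^{-1/2}\,\kappa(\alpha/2,\tau)^{(d-2)/2}.$$

With subexponentially many samples, every one of them is likely to be exponentially smaller than the estimator's mean magnitude.

## 5. Discussion

We asked whether some target makes unbiased alpha-divergence minimization easier than the factorized and Gaussian targets of Geffner & Domke (2021a). At random parameters, no target avoids exponential decay, and for Gaussian families with a random mean none improves on the Gaussian rate. The decay comes from the factor $q_w(z)^{-\alpha}$, which belongs to the variational family. This also explains why ordinary VI is unaffected: as $\alpha\to0$ that factor disappears, $\eta_i\to0$ and $\kappa\to1$.

The results have three limitations. First, they need randomness in $w$, as the example in Section 3 shows. Second, they describe gradient estimators, and are not lower bounds on the running time of every optimizer. Third, they do not cover estimators outside the form (2). Those include annealed importance sampling, additive control variates, and the self-normalized estimators whose bias is examined by Geffner & Domke (2021b).

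**Exact result for factorized families.** Theorem 1 is not tight. For Gaussian means with small $\tau$, formula (5) gives $\eta\sim\alpha^2\tau^2/4$, a quarter of the exact exponent. For the Hellinger distance and for $\mathrm{KL}(p\|q_w)$, we can show that factorized targets are exactly the easiest for *every* factorized family. We do not know whether this holds for other values of $\alpha$.

**Proposition 7.** *In the setting of Section 4.1, let $\alpha\in\{1/2,1\}$. Then*

$$\sup_p\ \mathbb E_w\,\mathrm{SNR}[W]=\prod_{i=1}^d\ \sup_{p_i}\ \mathbb E_{w_i}\,\mathrm{SNR}\big[(p_i/q_{w_i})^\alpha\big].$$

## A. Proofs

Let $\mu$ be the law of $w$, and let $Q$ be the joint law of $w\sim\mu$ and $z\sim q_w$.

### A.1 A Formula for the Expected SNR

**Lemma 8.** *For any scalar $g(z,w)$,*

$$\mathbb E_w\,\mathrm{SNR}[|g|]=\sup_{b}\frac{\big(\mathbb E_Q[\,b(w)|g|\,]\big)^2}{\mathbb E_Q[\,b(w)^2g^2\,]}.$$

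*The supremum is over $b\ge0$ for which the denominator is positive and finite, and is zero if there is no such $b$.*

*Proof.* Let $M_k(w)=\mathbb E_{q_w}|g|^k$. An admissible $b$ vanishes almost surely where $M_2=\infty$. So $\mathbb E_Q[b|g|]=\mathbb E_w\big[\mathrm{SNR}[|g|]^{1/2}\,b\,M_2^{1/2}\big]$, and Cauchy–Schwarz bounds the supremum by the left side.

For equality, take $b=M_1/M_2$ where $0<M_2<\infty$, and $b=0$ elsewhere. Then $\mathbb E_Q[b|g|]$ and $\mathbb E_Q[b^2g^2]$ both equal $\mathbb E_w\mathrm{SNR}[|g|]$. ∎

Multiplying by $b(w)$ does not increase the rank. To bound the expected SNR of all estimators of a given rank by $K$, it therefore suffices to show $(\mathbb E_Q|g|)^2\le K\,\mathbb E_Qg^2$ for all of them.

### A.2 Fully-Factorized Families

#### A.2.1 Auxiliary Lemma

A *block* $y$ consists of points $z^1,\dots,z^n$, parameters $w^1,\dots,w^n$, and an $n\times n$ matrix $C_y$ with nonnegative entries. It defines the measure

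$$Q_y=\sum_{j,k}C_y(j,k)^2\,\delta_{(z^j,w^k)},$$

whose mass is $\|C_y\|_F^2$. Call the block *balanced* if the matrix with entries $C_y(j,k)\,q_{w^k}(z^j)^{-\alpha}$ has rank one.

**Lemma 9.** *Let $Q_i$ be the law of $(z_i,w_i)$. There is a finite measure $\Lambda_i$ on balanced blocks of size at most two such that*

$$Q_i=\int Q_y\,\Lambda_i(dy),\qquad\int\|C_y\|_{\rm op}^2\,\Lambda_i(dy)=1-\eta_i.$$

*Proof.* Given points $x,x'$ and parameters $v,v'$, let $t=e^{-|\alpha\Delta|/2}$ and set

$$C=\begin{pmatrix}1&t\\t&1\end{pmatrix}\ \text{ if }\alpha\Delta\ge0,\qquad C=\begin{pmatrix}t&1\\1&t\end{pmatrix}\ \text{ otherwise}.$$

In both cases $C_{11}C_{22}\,e^{-\alpha\Delta}=C_{12}C_{21}$, so the block is balanced. The singular values of $C$ are $1+t$ and $1-t$.

Give these blocks the measure $\frac14\omega(x)\omega(x')\,dx\,dx'\,\mu_i(dv)\,\mu_i(dv')$. We have $\omega\le q_v$, $\omega\le q_{v'}$ and $\int\omega\le1$. Hence each of the four corners $(x,v)$, $(x,v')$, $(x',v)$, $(x',v')$ has marginal at most $Q_i/4$. The entries of $C$ are at most one, so the mixture of these $Q_y$ is at most $Q_i$ as a measure.

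Represent the remainder by blocks of size one with $C=(1)$, which are balanced. This gives the first identity, and hence $\int\|C_y\|_F^2\,d\Lambda_i=1$. The difference $\|C_y\|_F^2-\|C_y\|_{\rm op}^2$ is $(1-t)^2$ for blocks of size two and zero for the others. Its integral is $\eta_i$ by (5). ∎

#### A.2.2 Main Result

*Proof of Theorem 1.* Let $\Lambda=\bigotimes_i\Lambda_i$. A tuple $y=(y_1,\dots,y_d)$ defines a block whose points and parameters range over the corresponding product sets, with $C_y=\bigotimes_iC_{y_i}$. Since $q_w$ factorizes, this block is balanced. Since $Q=\bigotimes_iQ_i$, and operator norms multiply under tensor products,

$$Q=\int Q_y\,\Lambda(dy),\qquad\int\|C_y\|_{\rm op}^2\,\Lambda(dy)=\prod_i(1-\eta_i).$$

Fix $y$, and let $X$ be the matrix with entries $C_y(j,k)\,g(z^j,w^k)$. By (2), it is the entrywise product of a matrix of rank one and a matrix of rank at most $R$. So it has a singular value decomposition $X=\sum_{r\le R}\sigma_r\phi_r\psi_r^\top$. Taking absolute values entrywise,

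$$
\begin{aligned}
\int|g|\,dQ_y=\sum_{j,k}C_y(j,k)\,|X(j,k)|
&\le\sum_r\sigma_r\,|\phi_r|^\top C_y|\psi_r|\\
&\le\|C_y\|_{\rm op}\sum_r\sigma_r\ \le\ \|C_y\|_{\rm op}\sqrt R\,\|X\|_F .
\end{aligned}
$$

Moreover, $\|X\|_F^2=\int g^2\,dQ_y$. Integrating over $y$ and applying Cauchy–Schwarz gives

$$(\mathbb E_Q|g|)^2\le R\prod_i(1-\eta_i)\;\mathbb E_Qg^2 .$$

Lemma 8 completes the proof. ∎

*Proof of Proposition 7.* Let $K_i$ be the $i$-th factor on the right. Factorized targets show that the left side is at least $\prod_iK_i$.

For the converse, let $a,b\ge0$ be functions of one coordinate, with norms taken under $dz_i$ and $\mu_i$ respectively. Apply Lemma 8 with $p_i^\alpha\propto a$. Whenever the norms or integrals on the right are finite, it gives

$$\iint ab\,q_{w_i}^{1/2}\,dz_i\,d\mu_i\le K_i^{1/2}\|a\|_2\|b\|_2\qquad(\alpha=1/2),$$

$$\|a\|_1^2\|b\|_1^2\le K_i\iint a^2b^2\,q_{w_i}^{-1}\,dz_i\,d\mu_i\qquad(\alpha=1).$$

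For functions of $d$ coordinates, apply the relevant inequality in the last coordinate with the others fixed. This replaces $a$ and $b$ by their norms in that coordinate, which are functions of $z_1,\dots,z_{d-1}$ and of $w_1,\dots,w_{d-1}$ respectively. By induction, the same inequality holds in dimension $d$ with $\prod_iK_i$ in place of $K_i$. Now use Lemma 8 again. ∎

### A.3 Gaussians

#### A.3.1 Auxiliary Lemma

For $|r|<1$, let $\mathbb E_r$ denote expectation over jointly Gaussian $X,Y\sim\mathcal N(0,I_d)$ with $\mathbb E[XY^\top]=rI$. Let $P_ra(y)=\mathbb E_r[a(X)\,|\,Y=y]$ and $\|a\|_k=(\mathbb E\,a(X)^k)^{1/k}$. We use the following standard forms of hypercontractivity (Nelson, 1973) and reverse hypercontractivity (Borell, 1982). For measurable $a,b\ge0$,

$$\|a\|_{1-|r|}\,\|b\|_{1-|r|}\ \le\ \mathbb E_r[a(X)b(Y)]\ \le\ \|a\|_{1+|r|}\,\|b\|_{1+|r|},\tag{10}$$

$$\mathbb E\log P_ra(Y)\ \ge\ \log\|a\|_{1-r^2}.\tag{11}$$

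If $a$ is not almost everywhere zero, then $\log P_ra$ is bounded below by a quadratic. Its expectation is then well defined in $(-\infty,\infty]$.

**Lemma 10.** *Let $|r_1|,|r_2|<1$, and let $a,b\ge0$ be measurable and not almost everywhere zero.*

*(i) If $1+r_1\le2(1+r_2)$ and $1-r_1\le2(1-r_2)$, then*

$$\big(\mathbb E_{r_1}[a(X)b(Y)]\big)^2\le\mathbb E_{r_2}[a(X)^2b(Y)^2].$$

*(ii) If $1-r_1^2\le2(1-r_2^2)$, then $2\,\mathbb E\log P_{r_1}a\le\mathbb E\log P_{r_2}(a^2)$.*

*Proof.* (i) Replacing $b(y)$ by $b(-y)$ changes the sign of both correlations and preserves the hypotheses.

Suppose first that $r_1r_2\le0$. We may assume $r_1\ge0\ge r_2$. By (10) and monotonicity of norms,

$$\mathbb E_{r_1}[ab]\le\|a\|_{1+r_1}\|b\|_{1+r_1}\le\|a\|_{2(1+r_2)}\|b\|_{2(1+r_2)}\le\big(\mathbb E_{r_2}[a^2b^2]\big)^{1/2}.$$

Otherwise we may assume $r_1,r_2>0$. Let $r_0=\min(r_1,r_2)$. A pair with correlation $r_k$ can be written as

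$$(X,Y)=\sqrt{r_0}\,(\xi,\xi)+\sqrt{1-r_0}\,(X',Y'),$$

where $\xi$ is standard normal, and $(X',Y')$ is independent of $\xi$ with correlation $r_k'=(r_k-r_0)/(1-r_0)\ge0$. We have $r_1'r_2'=0$. The hypotheses hold for $(r_1',r_2')$, because $1-r_k'=(1-r_k)/(1-r_0)$ and $1+r_1'\le2$. The first case, applied given $\xi$, yields

$$\mathbb E_{r_1}[ab\,|\,\xi]\le\mathbb E_{r_2}[a^2b^2\,|\,\xi]^{1/2}.$$

Average over $\xi$ and use Jensen's inequality.

(ii) Each side is unchanged by the sign of its correlation, so assume $r_1,r_2\ge0$. If $r_2\le r_1$, write $P_{r_2}=P_tP_{r_1}$ with $t\in[0,1]$, where $P_1$ is the identity. Two applications of Jensen's inequality give $\log P_{r_2}(a^2)\ge2P_t\log P_{r_1}a$. Taking expectations proves the claim.

If $r_1<r_2$, define

$$a_\xi(x)=a\big(r_1\xi+\sqrt{1-r_1^2}\,x\big),\qquad t=\sqrt{\frac{r_2^2-r_1^2}{1-r_1^2}}.$$

The hypothesis says that $1-t^2\ge1/2$. By (11), for each $\xi$,

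$$\mathbb E_Y\log P_t(a_\xi^2)(Y)\ \ge\ \log\|a_\xi^2\|_{1/2}=2\log P_{r_1}a(\xi).$$

Finally, $P_t(a_\xi^2)(Y)=P_{r_2}(a^2)(Y')$ with $Y'=\big(r_1\xi+\sqrt{r_2^2-r_1^2}\,Y\big)/r_2$. If $\xi$ is an independent standard normal vector, then $Y'$ is standard normal. Average over $\xi$. ∎

#### A.3.2 Main Result

*Proof of Theorem 3.* The change of variables $z\mapsto S^{-1}(z-m_0)$ preserves $W$, so assume $S=I$ and $m_0=0$. We first find the best Gaussian target, and then compare every other target with it.

**1. Gaussian targets.** For any real $\lambda$ with $V>0$, let $h(z)=e^{-\alpha\lambda\|z\|^2/2}$. Note that $U=(1+V)/2>0$. For $k=1,2$ define

$$A_k(m)=\int h^k\,q_m^{1-k\alpha}\,dz,\qquad\pi_{k,m}=\frac{h^k\,q_m^{1-k\alpha}}{A_k(m)}.$$

Completing the square gives

$$\pi_{1,m}=\mathcal N\Big(\frac{(1-\alpha)m}{U},\frac IU\Big),\qquad\pi_{2,m}=\mathcal N\Big(\frac{(1-2\alpha)m}{V},\frac IV\Big).$$

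Using $(1-\alpha)V-(1-2\alpha)U=\alpha\lambda$, it also gives

$$\rho_\lambda(m):=\frac{A_1(m)^2}{A_2(m)}=f^d\,e^{-\gamma\|m\|^2}.$$

For $\lambda>0$, this is $\mathrm{SNR}[W]$ for the target $\mathcal N(0,I/\lambda)$. Averaging over $m$,

$$\mathbb E_w\rho_\lambda=\Big(\frac{f}{\sqrt{1+2\tau^2\gamma}}\Big)^d,\qquad\mathbb E_w\log\rho_\lambda=d\,(\log f-\tau^2\gamma).\tag{12}$$

**2. The best $\lambda$.** We have $\gamma\ge0$, and $f=2\sqrt V/(1+V)$ tends to zero as $V\to0$ or $V\to\infty$. So each expression in (12) attains its maximum on the open half-line $\{\lambda:V>0\}$.

Every maximizer is positive. For $\alpha\ge1/2$ this follows from $V>0$. For $\alpha<1/2$, the function $f$ has positive derivative on $\lambda<1$, while $\gamma$ and its derivative vanish at $\lambda=0$. So $\lambda=0$ is better than every negative value, and small positive values are better still.

Also $\kappa<1$, because $f=1$ only at $\lambda=1$, where $\gamma=\alpha^2>0$.

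**3. Matching marginals.** To prove (8), let $\lambda$ maximize the first expression in (12) and put $\nu=\rho_\lambda\mu/\kappa^d$. To prove (9), let $\lambda$ maximize the second and put $\nu=\mu$. In both cases $\nu$ is a centered isotropic Gaussian, and stationarity in $\lambda$ reads

$$0=\mathbb E_\nu[\partial_\lambda\log\rho_\lambda]=\alpha\,\mathbb E_\nu\Big[\mathbb E_{\pi_{2,m}}\|z\|^2-\mathbb E_{\pi_{1,m}}\|z\|^2\Big].$$

Let $G_k$ be the joint law of $m\sim\nu$ and $z\sim\pi_{k,m}$. It is a centered Gaussian under which the pairs $(z_i,m_i)$ are independent and identically distributed. By the last display, $G_1$ and $G_2$ have the same $z$-marginal. They also have the same $m$-marginal. After one common rescaling of $z$ and one of $m$, they are therefore the laws in Lemma 10, for some correlations $r_1$ and $r_2$.

**4. Proof of (8).** We have $\pi_{1,m}^2/\pi_{2,m}=q_m/\rho_\lambda(m)$. As densities, therefore,

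$$G_1^2/G_2=\kappa^{-d}\,\mu(m)\,q_m(z).$$

The right side is proportional to a nondegenerate Gaussian density. So the covariance matrices of $G_1$ and $G_2$ satisfy $2\Sigma_1^{-1}-\Sigma_2^{-1}\succ0$, that is, $\Sigma_1\prec2\Sigma_2$. After rescaling, this says $1\pm r_1<2(1\pm r_2)$, and Lemma 10(i) applies.

Any estimator of rank one can be written, for some $a,b\ge0$, as

$$|g|=q_m(z)^{-\alpha}\,h(z)\,a(z)\,\frac{A_1(m)}{A_2(m)}\,b(m).$$

Then $\mathbb E_Q|g|=\kappa^d\,\mathbb E_{G_1}[ab]$ and $\mathbb E_Qg^2=\kappa^d\,\mathbb E_{G_2}[a^2b^2]$. Hence

$$(\mathbb E_Q|g|)^2\le\kappa^d\,\mathbb E_Qg^2\qquad\text{for every $g$ of rank one}.\tag{13}$$

Lemma 8 gives the upper bound in (8), and (12) shows that it is attained.

**5. Proof of (9).** The conditional variances of $z_i$ given $m$ under $G_1$ and $G_2$ are $1/U$ and $1/V$. So $(1-r_1^2)/(1-r_2^2)=V/U<2$, and Lemma 10(ii) applies. For any target write $p^\alpha=ha$, so that

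$$\mathrm{SNR}[W]=\rho_\lambda(m)\,\frac{(\mathbb E_{\pi_{1,m}}a)^2}{\mathbb E_{\pi_{2,m}}a^2}$$

wherever the denominator is finite. If it is infinite with positive probability, then $\mathbb E_w\log\mathrm{SNR}[W]=-\infty$ and there is nothing to prove. Otherwise fix $m_*$ at which it is finite. By Cauchy–Schwarz,

$$(\mathbb E_{\pi_{1,m}}a)^2\le\mathbb E_{\pi_{2,m_*}}[a^2]\int\frac{\pi_{1,m}^2}{\pi_{2,m_*}}\,dz.$$

The integral converges because $2U-V=1$, and its logarithm is quadratic in $m$. Thus $\mathbb E_w\log\mathbb E_{\pi_{1,m}}a$ is finite, and we may take logarithms and average term by term. Lemma 10(ii) gives $\mathbb E_w\log\mathrm{SNR}[W]\le\mathbb E_w\log\rho_\lambda$, with equality for constant $a$. ∎

*Proof of Corollary 4.* Let $g_j$ have the form (4). After the same change of variables and a rotation, $\Pi m$ depends only on $(m_1,m_2)$. For any $b(m)\ge0$, condition on $(z_1,z_2,m_1,m_2)$. As a function of the remaining coordinates, $bg_j$ has rank one. Inequality (13) in dimension $d-2$, followed by Jensen's inequality, gives

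$$(\mathbb E_Q|bg_j|)^2\le\kappa^{d-2}\,\mathbb E_Q[b^2g_j^2].$$

By Lemma 8,

$$\mathbb E_w\,\mathrm{SNR}[|g_j|]\le\kappa^{d-2}.\tag{14}$$

Summing over the $d+d^2$ entries bounds $\mathbb E_w\mathrm{SNR}[g]$.

For the lower bound, translate so that $m_0=0$ and take $p=\mathcal N(0,I/\lambda)$, with $\lambda$ and $\nu$ as in the proof of (8). Writing $g=WH$, we have

$$\mathrm{SNR}[g]=\rho_\lambda(m)\,\frac{\|\mathbb E_{\pi_{1,m}}H\|^2}{\mathbb E_{\pi_{2,m}}\|H\|^2}.$$

In (3) we now have $s=-\lambda z$ and $u=\epsilon=z-m$. For all three estimators, the $m$ part of $\mathbb E_{\pi_{1,m}}H$ equals $\lambda m/U$. The denominator is at most a constant times $(d+\|m\|^2)^2$. So, with constants depending only on $\alpha$ and $\tau$,

$$\mathbb E_w\,\mathrm{SNR}[g]\ge c'\kappa^d\,\mathbb E_\nu\frac{\|m\|^2}{(d+\|m\|^2)^2}\ge\frac{c\,\kappa^d}{d}.$$

The last step holds because $\nu$ is a centered isotropic Gaussian whose variance per coordinate does not depend on $d$. ∎

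### A.4 Effect of SNR on Optimization

*Proof of Proposition 5.* Let $w=(m,I)$, let $\eta\in(0,1/4]$ be the constant (5) for this family, and let $B=\{z:\|z\|\le(2\tau+4)\sqrt d\}$.

**1. One bound for all estimators at $w$.** By (3), at any $w'=(m',S')$ every entry of $g$ equals $q_{w'}^{-\alpha}a$, with $a$ in a linear space $\mathcal A$ that does not depend on $w'$. It is spanned by $p^\alpha$ times quadratic polynomials and, for the reparameterized estimators, by $p^\alpha s_j$ times affine functions. Its dimension is at most $R=2(d+1)^2$.

Let $\mathcal A_B=\{a\mathbf 1_B:a\in\mathcal A,\ \int_Ba^2<\infty\}$, and define

$$\sigma(w')=\sup_{a\in\mathcal A_B\setminus\{0\}}\frac{\big(\int|a|\,q_{w'}^{1-\alpha}\big)^2}{\int a^2\,q_{w'}^{1-2\alpha}},$$

with $\sigma=0$ if $\mathcal A_B$ is trivial. The ratio is continuous on $L^2(B)\setminus\{0\}$, so the supremum may be taken over a fixed countable set. Choosing the best of its first $n$ elements, as a function of $w$, gives an estimator of rank at most $R$. Theorem 1 and monotone convergence give $\mathbb E_w\sigma(w)\le Re^{-\eta d}$.

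A standard normal vector has norm above $2\sqrt d$ with probability at most $e^{-d/2}$. So, except with probability $e^{-\eta d/2}+e^{-d/2}$,

$$\sigma(w)\le Re^{-\eta d/2}\qquad\text{and}\qquad\|m\|\le2\tau\sqrt d.$$

Assume both from now on.

**2. Moving to $w'$.** Let $c\le1/2$, and let $w'$ be as in the statement. If $\|\epsilon\|\le2\sqrt d$ then $m'+S'\epsilon\in B$, so $q_{w'}(B^c)\le e^{-d/2}$. For any entry $g_j$ with positive and finite second moment, Cauchy–Schwarz gives

$$\mathbb E_{q_{w'}}|g_j|\le\mathbb E_{q_{w'}}[|g_j|\mathbf 1_B]+e^{-d/4}\big(\mathbb E_{q_{w'}}g_j^2\big)^{1/2}.$$

Hence $\mathrm{SNR}[g]\le2\sigma(w')+2e^{-d/2}$ at $w'$.

For $z\in B$, the vectors $S'^{-1}(z-m')$ and $z-m$ have norm $O(\sqrt d)$ and differ by $O(c\sqrt d)$, with constants depending only on $\tau$. Also $|\log\det S'|\le2cd$. So $|\log q_{w'}-\log q_w|\le Lcd$ on $B$, for some $L=L(\tau)$. It follows that

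$$\sigma(w')\le e^{L'cd}\sigma(w),\qquad L'=L\,(2|1-\alpha|+|1-2\alpha|).$$

Thus $\mathrm{SNR}[g]\le2Re^{(L'c-\eta/2)d}+2e^{-d/2}$ at every such $w'$. Choose $c$ with $(L'+1)c<\eta/2$, and then $d_0$ large enough. ∎

*Proof of Proposition 6.* Fix $w$. The event has probability zero if $\mathbb E_{q_w}|g_j|$ is zero or infinite. Otherwise, a union bound and Markov's inequality bound its probability by

$$\frac{N\,\mathbb E_{q_w}|g_j|^{1/2}}{(\delta\,\mathbb E_{q_w}|g_j|)^{1/2}}=N\delta^{-1/2}\,\mathrm{SNR}\big[|g_j|^{1/2}\big]^{1/2}.$$

The function $|g_j|^{1/2}$ has the form (4) with $\alpha/2$ in place of $\alpha$. Average over $w$, and apply Jensen's inequality and (14). ∎
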